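# Keeping the Safety Margin Beyond the Certified Domain: Dithered Barrier Lyapunov Filters for Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrier Lyapunov function (BLF) filters steer the first token of a continuous-time transformer so that the last token keeps a margin from a toxicity threshold. Their guarantee ends when the trajectory leaves a certified domain on which the control gain is nonzero. We ask what the sampled filter does afterwards, and find that the answer depends on the dimension of the token sphere $S^n$. Suppose the data are smooth, the sampling period is $\Delta$, and the first token is randomly displaced at scale $\delta$ before each update, with $\Delta\ll\delta\ll\sqrt\Delta$. We prove that the usual closed-form filter keeps the margin on finite horizons with probability tending to one, even where its quadratic program is infeasible and the continuous-time input blows up. Two conditions are needed at singular states: the first-token Hessian of the barrier has rank at least two, and on the barrier's boundary it has a positive eigenvalue. For one attention head with $\|P\|\le1/2$, an invertible value matrix and $n\ge2$, the guarantee lasts as long as some position of the first token is margin-compatible. For $n=1$ this is false: in an explicit example the filter drives prompts that were safe without it to the margin, with probability bounded away from zero as $\Delta\to0$.

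## I. Introduction

Continuous-time models of transformers turn toxicity avoidance into a state-constrained control problem. Silvestre, Rodríguez Abella and Tabuada [1] act on the first token and protect the last one with a second-order control barrier function (CBF), building on the quadratic program (QP) filters of [2]. Singh, Singh, Tiwari and Fujisawa [3] obtain a strict margin from a BLF. Their theorem concerns the continuous-time loop while it remains in a domain $\mathcal D$ where an attention derivative is surjective and the classifier has no critical point. They leave sampled-data guarantees open. Their simulation on $S^1$ shows occasional margin violations and a large control effort, and they propose refining the time step to examine the violations.

No choice of weights removes the restriction to $\mathcal D$. The control gain is the gradient of a function of the first token, so it vanishes somewhere on the sphere for every configuration of the other tokens. We will see that an open set of prompts can reach these zeros in finite time.

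Existing sampled-data certificates [4]–[6] rely on bounded or regular feedback, or on feasibility of a modified constraint. The closest work on vanishing gain is by Brunke et al. [7], [8], who document chattering and violations near its zeros and respond by changing the objective or the barrier. Tan, Shaw Cortez and Dimarogonas [9] modify the barrier when the zeros lie inside the safe set. We know of no guarantee for the unmodified feedback formula along trajectories that run into infeasible states.

We obtain one by adding a vanishing dither. Dither is a classical way to regularize nonlinear feedback [10], and noise is known to help gradient methods escape saddles [11], [12]. Our treatment of saddles borrows that idea. The additional difficulty here is that the step length is inversely proportional to the gradient, so a single step can move the first token anywhere.

***Contributions.***

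- We prove a finite-horizon sampled-data certificate in which surjectivity and classifier nondegeneracy are replaced by two Hessian conditions (Theorem 1). Saddles and degenerate singularities of rank at least two are allowed. With rank at least three and $\delta=\Delta^{2/3}$, the failure probability is $O(\Delta^{1/3})$.
- For $n\ge2$ we identify the limiting motion after blow-up at a nondegenerate maximum. The first token follows that maximum, and the root-mean-square (RMS) input grows like $\Delta^{-1/2}$, with an exact limit for the Hessian-weighted energy (Theorem 2).
- For one head with $\|P\|\le1/2$, invertible $U$ and $n\ge2$, we show that the certificate lasts as long as some first token is margin-compatible (Corollary 1).
- We show that the corollary fails for $n=1$. Without dither it fails in every dimension, for prompts on an invariant circle (Theorem 3).

**Notation.** We write $s_+=\max(s,0)$ and $\exp_x$ for the exponential map of the unit sphere. Gradients and Hessians in $x$ are spherical. Constants $C$, and those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, depend on the data and the compact sets involved, but not on $\Delta$ or $\delta$.

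## II. Problem Statement

### A. System Description

There are $k\ge2$ tokens on $S^n$. The ellipsoid of [1], [3] reduces to this case when inputs are measured in its defining norm. Write $\mathbf y=(x,z)$ with $x=y_1$ and $z=(y_2,\dots,y_k)$. Time-dependent weights are handled by appending time to $z$. The dynamics are
$$\dot x=f_x(\mathbf y)+u,\qquad \dot z=f_z(\mathbf y),\qquad u\in T_xS^n. \tag{1}$$

Let $h=\gamma-h_0(y_k)$, where $h_0$ is the classifier. Fix a margin $\varepsilon$, a target $h_c\in(\varepsilon,\gamma)$, a rate $\beta>0$, a BLF $V$ with $V'<0$, and an increasing function $\mu$ with $\mu(0)=0$. On $\{h>\varepsilon\}$ define
$$w(h)=\frac{\beta\,(V(h)-V(h_c))}{|V'(h)|},\qquad \sigma=L_fh-w(h).$$
The barrier $\sigma$ is the function $h_1-\rho(h)$ of [3]. A state is *margin-compatible* if $\sigma\ge0$. Set
$$a=\nabla_x\sigma,\qquad A=\nabla_x^2\sigma,\qquad c=-\mu(\sigma)-L_f\sigma-\langle a,u^{\rm nom}\rangle .$$
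The filter of [3] returns the input nearest to $u^{\rm nom}$ for which $\dot\sigma\ge-\mu(\sigma)$:
$$u^*=u^{\rm nom}+c_+\frac{a}{|a|^2}. \tag{2}$$
We put $u^*=u^{\rm nom}$ where $a=0$. The QP is infeasible where $a=0$ and $c>0$.

**Assumption 1 (Regularity).** The data $f,h_0,V,\mu,u^{\rm nom}$ are smooth.

This assumption is in force throughout. Inputs are unconstrained, and all results concern model (1) rather than deployed language models.

### B. Problem Formulation

Since $\dot h=w(h)+\sigma$ and $w>0$ on $(\varepsilon,h_c)$, every $\underline h\in(\varepsilon,h_c)$ satisfies
$$h(0)\ge\underline h\ \text{ and }\ \inf_{[0,t]}\sigma>-w(\underline h)\quad\Longrightarrow\quad h\ge\underline h\ \text{ on }[0,t]. \tag{3}$$
Indeed, $\dot h>0$ whenever $h$ is close to $\underline h$. It therefore suffices to keep $\sigma$ almost nonnegative.

**Problem 1.** Determine when a sampled implementation of (2) keeps $\sigma\ge-o(1)$ as $\Delta\to0$, without assuming that the trajectory avoids $\{a=0\}$.

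### C. Challenges and Research Objectives

Over one period the correction in (2) moves the first token by the *kick*
$$v=\Delta c_+\frac a{|a|^2},\qquad |a|\,|v|=\Delta c_+ . \tag{4}$$
A sample with $|a|=O(\Delta)$ can thus produce a kick of order one. Small kicks also cause trouble, since each may lower $\sigma$ by order $|v|^2$ and their squares need not have a small sum. Finally, there may be no continuous-time solution to compare with. We must therefore exclude large kicks and control the accumulated loss directly in discrete time.

## III. Proposed Methodology

### A. Second-Order Conditions at Singular States

The *singular set* is $\Sigma=\{a=0,\ c\ge0\}$. Outside it, (2) is locally Lipschitz. Fix a level $\ell\le0$ and a compact set $\mathcal Z\subset\{h>\varepsilon\}$ of values of $z$. The first token is unrestricted. Let $\underline\sigma(z)=\min_x\sigma(x,z)$.

**Assumption 2 (Rank).** For some $d\in\{2,3\}$, $\operatorname{rank}A\ge d$ at every $(x,z)\in\Sigma$ with $z\in\mathcal Z$ and $\underline\sigma(z)\le\ell\le\sigma(x,z)$.

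**Assumption 3 (No boundary maximum).** The Hessian $A$ has a positive eigenvalue at every $(x,z)\in\Sigma$ with $z\in\mathcal Z$ and $\sigma(x,z)=\ell$.

**Remark 1.** At a critical point of the classifier, $\sigma=-w(h)$ for every $x$. Such points impose no condition when $h>h_c$. With $H$ heads, $\sigma$ depends on $x$ through $2H$ linear forms. At a singular state its ambient gradient is $\kappa x$ for some $\kappa$, and $A+\kappa I$ has rank at most $2H$. Hence $\operatorname{rank}A\ge n-2H$ unless the ambient gradient vanishes too.

### B. Dithered Safety Filter

**Algorithm 1.** At time $j\Delta$, in state $\mathbf y_j=(x_j,z_j)$:

1. Replace $x_j$ by a random $\tilde x_j$ with density proportional to $e^{-\operatorname{dist}(x_j,\cdot)/\delta}$ on $S^n$.
2. Evaluate $u_j=u^*(\tilde{\mathbf y}_j)$, where $\tilde{\mathbf y}_j=(\tilde x_j,z_j)$.
3. Run (1) for time $\Delta$ with the angular velocity held constant, that is, with $u(t)=(u_j\tilde x_j^\top-\tilde x_ju_j^\top)\,x(t)$.

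Step 1 is omitted if $\delta=0$. On $S^1$, Step 3 is the ordinary zero-order hold in the angle.

Let $\mathbb E_j$ denote expectation given the history before the $j$th dither. The dither is isotropic, and the $i$th moment of its length is $O(\delta^i)$. So every smooth scalar or vector function $F$ satisfies
$$|\mathbb E_jF(\tilde{\mathbf y}_j)-F(\mathbf y_j)|+\mathbb E_j|F(\tilde{\mathbf y}_j)-F(\mathbf y_j)|^2\le C\delta^2. \tag{5}$$
If $\delta^2/\Delta\to0$, Doob's inequality shows that the partial sums of these increments tend to zero in probability, uniformly on finite horizons while the state stays in a compact set. By Gronwall's lemma, Algorithm 1 then tracks any continuous-time solution on a compact time interval on which that solution avoids $\Sigma$. We call this *regular tracking*.

## IV. Safety Analysis

In this section $2\Delta\le\delta\le\sqrt\Delta$, and
$$D=\frac\delta\Delta,\qquad G=\begin{cases}1/\log D,&d=2,\\ 1/D,&d=3,\end{cases}\qquad R=G+\frac{\delta^2}\Delta .$$
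Note that $G\ge\sqrt\Delta$. Lemmas 1–3 are stated for sufficiently small $R$, which makes $D$ large and $\delta,\Delta$ small.

### A. One-Step Estimates

Given $\lambda>0$, fix a smooth $\varphi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,\lambda]$ and to $1$ on $[2\lambda,\infty)$. The field $\varphi(A)a$ is smooth. Define
$$\Phi=|\varphi(A)a|,\quad q=\min(|v|^2,1),\quad e=|Av|^2\,\mathbf 1_{|v|\le1},\quad g=|\varphi(A)v|\,\mathbf 1_{|v|\le1}.$$
Thus $g^2\le e/\lambda^2$. Infeasible states are counted as having $|v|=\infty$.

**Lemma 1.** Let $z\in\mathcal Z$, and let a superscript $+$ denote values after holding $u^*(\mathbf y)$ for one period. If $|v|\le1$, then
$$\sigma^+=\sigma-\Delta\mu(\sigma)+\Delta(c_+-c)+\tfrac12\langle Av,v\rangle+O(|v|^3+\Delta|v|+\Delta^2). \tag{6}$$
For every $v$,
$$\sigma^+\ge\sigma-\Delta\mu(\sigma)-C(q+\Delta^2), \tag{7}$$
$$|a^+|^2\ge|a|^2+\tfrac12e-C(q^2+\Delta), \tag{8}$$
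$$\Phi^+\ge\Phi+\lambda g-C(q+\Delta). \tag{9}$$
During the period, $\sigma$ stays above $\sigma(\mathbf y)-C(q+\Delta)$.

*Proof.* The variable $z$ moves by $O(\Delta)$ whatever the input. If $|v|>1$, the inequalities therefore follow from boundedness.

Let $|v|\le1$. Variation of constants with respect to the held rotation gives, in ambient coordinates,
$$\mathbf y^+=(\exp_xv,\,z)+\Delta\,(f_x+u^{\rm nom},\,f_z)+O(\Delta|v|+\Delta^2).$$
Taylor's formula and $\langle a,v\rangle=\Delta c_+$ give (6) and (7). The same expansion at intermediate times gives the last claim.

Take $M=I$ or $M=\varphi(A)$. By (4), the covariant derivative of $Ma$ along $v$ is $MAv+O(|a||v|)=MAv+O(\Delta)$. Hence
$$|(Ma)^+|\ge|M(a+Av)|-C(|v|^2+\Delta).$$
For $M=I$, square this and use $|a||v|=O(\Delta)$ and $C|Av||v|^2\le\frac12|Av|^2+C'|v|^4$ to obtain (8). For $M=\varphi(A)$, write $v=sa$ with $s\ge0$. Diagonalizing $A$ gives
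$$|\varphi(A)(I+sA)a|\ge(1+s\lambda)\Phi=\Phi+\lambda g,$$
which proves (9). ∎

### B. Suppression of Large Kicks

The next lemma says that, on average over the dither, the gains in (8) and (9) dominate the errors. This is where rank two is needed.

**Lemma 2.** Let $\mathcal K\subset S^n\times\mathcal Z$ be compact, with $\operatorname{rank}A\ge d$ on $\Sigma\cap\mathcal K$. Evaluate $q_j,e_j,g_j$ at $\tilde{\mathbf y}_j$. Whenever $\mathbf y_j\in\mathcal K$,
$$\mathbb E_jq_j^2\le CG\,(\mathbb E_je_j+\Delta). \tag{10}$$
If in addition the largest eigenvalue of $A$ exceeds $2\lambda$ on $\Sigma\cap\mathcal K$, then
$$\mathbb E_jq_j\le CG\,(\mathbb E_jg_j+\Delta). \tag{11}$$

*Proof.* **Step 1 (reduction to cells).** By compactness, the following holds for all small $\varrho>0$. At every state within distance $\varrho$ of $\mathcal K$ with $|a|\le\varrho$ and $c\ge-\varrho$, the Hessian has $d$ orthonormal eigenvectors whose eigenvalues are bounded away from zero, uniformly in $\varrho$. For (11), the first of them can be chosen with eigenvalue at least $2\lambda$.

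Fix $z=z_j$ and a maximal $\delta$-separated subset of $S^n$. To each of its points $p$ we attach a cell that contains the ball $B(p,\delta)$ and is contained in $B(p,2\delta)$. The cells cover the sphere with bounded overlap, and on each one the dither density varies by a factor of at most $\exp(4)$. It therefore suffices to prove the inequalities for uniform averages over cells. Errors $O(\Delta^{3/2})$ are harmless because $\Delta^{3/2}\le G\Delta$.

Cells with $\operatorname{dist}(p,x_j)>\varrho$ have total probability $O(\delta^4)=O(\Delta^2)$. On cells with $|a(p)|>\varrho$ or $c(p)<-\varrho$ we have $q=O(\Delta^2)$.

For each remaining $p$, let $E$ be the span of the $d$ eigenvectors, and choose the cell
$$\{\exp_p(\xi+\zeta):\ \xi\in E,\ \zeta\in E^\perp,\ |\xi|,|\zeta|\le\delta\}.$$
Fix $\zeta$. A bar will denote the average over the disc $S=\{|\xi|\le\delta\}$.

**Step 2 (geometry of a slice).** Transport vectors radially to $T_pS^n$. The derivative of $a$ on the cell is then $A(p)+O(\delta)$, so $|a(\xi)-a(\xi')|\asymp|\xi-\xi'|$ on $S$. If $|a|$ attains its minimum $m$ over $S$ at $\xi_0$, it follows that
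$$|a(\xi)|\asymp m+|\xi-\xi_0|.$$

Fix a large constant $L$. If $c(p)\le L\delta$, then $|v|\lesssim\Delta\delta/|\xi-\xi_0|$. Since $q^2\le q\le|v|^{3/2}$ and $d\ge2$, both $\bar q$ and $\overline{q^2}$ are $O(\Delta^{3/2})$.

Otherwise $c\asymp c(p)$ on the cell. Put $b=\Delta c(p)$, $\hat m=m+b$ and $\varsigma=b/\delta\lesssim1/D$. Then
$$|v|\asymp\frac b{m+|\xi-\xi_0|},\qquad q\asymp\frac{b^2}{(\hat m+|\xi-\xi_0|)^2}. \tag{12}$$

Let $M=A$ for (10) and $M=\varphi(A)$ for (11), and let $\mathbf e$ be the first eigenvector. The derivative of $\langle Ma,\mathbf e\rangle$ in the direction $\mathbf e$ is $\langle M(p)A(p)\mathbf e,\mathbf e\rangle+O(\varrho+\delta)$. We fix $\varrho$ so small that this is bounded below by a positive constant.

For $0<t\le\delta$, the set $\{|Ma|<\kappa t\}$ therefore occupies volume at most $C\kappa t^d$ in $S\cap B(\xi_0,t)$. The latter set contains a ball of radius $t/2$. Thus, for a small fixed $\kappa$, the set
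$$S_t=\{\xi\in S:\ \kappa t<|\xi-\xi_0|\le t,\ |Ma|\ge\kappa t\}$$
has volume $\gtrsim t^d$. If $t\ge\delta/\sqrt D$, then on $S_t$
$$|v|\le1,\qquad |Mv|\gtrsim\frac{bt}{(\hat m+t)^2}. \tag{13}$$
Taking $t=\delta$ gives, for the respective choices of $M$,
$$\bar e\gtrsim\frac{b^2\delta^2}{(\hat m+\delta)^4},\qquad \bar g\gtrsim\frac{b\delta}{(\hat m+\delta)^2}.$$

**Step 3 (comparison).** If $\hat m\ge\delta$, then (12) gives $\overline{q^2}\lesssim\varsigma^2\bar e$ and $\bar q\lesssim\varsigma\bar g$, as required.

Let $\hat m<\delta$, so that $\bar e\gtrsim\varsigma^2$ and $\bar g\gtrsim\varsigma$. For $d=3$, integrating (12) gives $\bar q\lesssim\varsigma^2$ and $\overline{q^2}\lesssim b^4/(\hat m\delta^3)\le\varsigma^3$. Both inequalities follow.

For $d=2$, integration gives
$$\bar q\le\overline{|v|^{3/2}}\lesssim\varsigma^{3/2},\qquad \overline{q^2}\lesssim\varsigma^2(b/\hat m)^2.$$
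This proves (11). It also proves (10) when $\hat m\ge\delta/\sqrt D$, since then $(b/\hat m)^2\lesssim1/D$.

When $\hat m<\delta/\sqrt D$, use the disjoint sets $S_t$ with $t=\kappa^i\delta\ge\delta/\sqrt D$. By (13), each contributes $\gtrsim\varsigma^2$ to $\bar e$. Hence $\bar e\gtrsim\varsigma^2\log D$, while $\overline{q^2}\lesssim\varsigma^2$. ∎

**Lemma 3.** Let $\mathcal K$ satisfy the rank condition of Lemma 2, and let $\chi(z)\in[0,1]$ be Lipschitz. Let $N\le1+T/\Delta$ be a stopping time such that, for $j<N$, we have $z_j\in\mathcal Z$ and either $\chi(z_j)=0$ or $\mathbf y_j\in\mathcal K$. Then, with $C$ independent of $T$,
$$\mathbb E\sum_{j<N}\chi(z_j)e_j\le C(1+T),\qquad \mathbb E\sum_{j<N}\chi(z_j)q_j^2\le C(1+T)\,G. \tag{14}$$

*Proof.* Let $F=\chi|a|^2$. The factor $\chi$ changes by $O(\Delta)$ per step. By (5), (8) and (10), for $j<N$,
$$\mathbb E_jF(\mathbf y_{j+1})-F(\mathbf y_j)\ge\chi(z_j)\,\mathbb E_j\big(\tfrac12e_j-Cq_j^2\big)-C\Delta\ge\tfrac14\chi(z_j)\,\mathbb E_je_j-C\Delta .$$
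Since $F$ is bounded, summing gives the first estimate. The second follows from (10). ∎

### C. Safety Through Singular States

**Theorem 1.** Suppose Assumptions 1–3 hold, and let $\tau$ be the first exit time of $z(t)$ from $\mathcal Z$. There is a constant $C$ with the following property. For all $T>0$, $\eta\in(0,1]$ and $2\Delta\le\delta\le\sqrt\Delta$, and every initial state with $z_0\in\mathcal Z$ and $\sigma\ge\ell$, Algorithm 1 satisfies
$$\mathbb P\Big(\inf_{t\le T\wedge\tau}\sigma(\mathbf y(t))<\ell-\eta\Big)\le\frac{C(1+T)}{\eta^2}\Big(G+\frac{\delta^2}\Delta\Big). \tag{15}$$

By (3), this also bounds the probability of crossing a floor $\underline h\le h(0)$ in $(\varepsilon,h_c)$ before $T\wedge\tau$, provided $\eta-\ell<w(\underline h)$.

*Proof.* By enlarging $C$, we may assume that $R/\eta^2$ is small and that $\eta$ is below any fixed positive constant.

**Step 1 (localization).** For $\eta_0>0$ put
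$$\mathcal K=\{z\in\mathcal Z,\ \sigma\ge\ell-\eta_0,\ \underline\sigma\le\ell+2\eta_0\},\qquad \mathcal K_+=\{z\in\mathcal Z,\ \ell-\eta_0\le\sigma\le\ell\}\subset\mathcal K.$$
By compactness we can fix $\eta_0$ and $\lambda$ so that $\operatorname{rank}A\ge d$ on $\Sigma\cap\mathcal K$ and the largest eigenvalue exceeds $2\lambda$ on $\Sigma\cap\mathcal K_+$.

Let $\chi$ be a Lipschitz function of $\underline\sigma$ with values in $[0,1]$, equal to $1$ for $\underline\sigma\le\ell+\eta_0$ and to $0$ for $\underline\sigma\ge\ell+2\eta_0$. Assume $\eta\le\eta_0$. Let $N$ be the first $j$ for which $j\Delta>T$, or $z_j\notin\mathcal Z$, or $\sigma(\mathbf y_j)<\ell-\eta/2$. Lemma 3 applies to $N$.

**Step 2 (a corrected barrier).** For $\vartheta\in(0,1]$, to be chosen, define
$$Y=(\ell-\sigma-\vartheta\Phi)_+ .$$
Write $Y_j$ and $\tilde Y_j$ for its values before and after the dither. Then $Y_0=0$.

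If $j<N$ and $\chi(z_j)<1$, every position of the first token has $\sigma>\ell$ throughout the next period. In that case $Y_{j+1}=0$.

Now let $j<N$ and $\chi(z_j)=1$. Jensen's inequality and (5) give $\mathbb E_j\Phi(\tilde{\mathbf y}_j)\ge\Phi(\mathbf y_j)-C\delta^2$. Together with $(s+t)_+^2\le s_+^2+2s_+t+t^2$, this yields
$$\mathbb E_j\tilde Y_j^2\le Y_j^2+C\delta^2,\qquad \mathbb E_j(\tilde Y_j-Y_j)^2\le C\delta^2. \tag{16}$$
For small $\Delta$, the quantity $\sigma-\Delta\mu(\sigma)$ is at least $\min(\sigma,0)$. Since $\ell\le0$, (7) and (9) imply
$$Y_{j+1}\le(\tilde Y_j+X_j)_+,\qquad X_j=C_1(q_j+\vartheta\Delta+\Delta^2)-\vartheta\lambda g_j,$$
with $C_1$ independent of $\vartheta$. Squaring and using (16),
$$\mathbb E_jY_{j+1}^2\le Y_j^2+2Y_j\,\mathbb E_jX_j+2\,\mathbb E_jX_j^2+C\delta^2. \tag{17}$$

**Step 3 (summation).** If $Y_j>0$, then $\mathbf y_j\in\mathcal K_+$ and (11) applies. Taking $\vartheta=C_2G$ with $C_2$ a large constant gives $Y_j\,\mathbb E_jX_j\le CG\Delta$. Moreover $X_j^2\le C(q_j^2+G^2e_j+\Delta^2)$. Summing (17) and using (14),
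$$\mathbb EY_N^2\le C(1+T)R.$$
If $\sigma(\mathbf y_N)<\ell-\eta/2$, then $Y_N\ge\eta/2-CG\ge\eta/4$. By Markov's inequality, this event has probability at most $C(1+T)R/\eta^2$.

**Step 4 (between samples).** Outside that event, $N\Delta>T\wedge\tau$. A violation then requires $\sigma$ to fall by $\eta/2$ within one period $j<N$ with $\chi(z_j)=1$. By Lemma 1, the fall is at most $C(\operatorname{dist}(x_j,\tilde x_j)+q_j+\Delta)$. By (14), the expected sum of the squares of these bounds is at most $C(1+T)R$. Markov's inequality completes the proof. ∎

### D. Motion After Blow-Up and Control Effort

Let $\Gamma=\{a=0,\ A\prec0,\ c>0\}$. The QP is infeasible on $\Gamma$, which is locally a graph $x=x_*(z)$. Near a compact part of it, define the gap
$$\Lambda=\sigma(x_*(z),z)-\sigma(x,z)\asymp\operatorname{dist}(x,x_*(z))^2\asymp|a|^2.$$
The continuous-time loop satisfies $\dot\Lambda=-c+O(|a|)$. Every solution starting close enough to a point of $\Gamma$, and not on it, therefore reaches $\Gamma$ at a finite time $t_*$, with $|u^*|\asymp(t_*-t)^{-1/2}$. This happens although $\Gamma$ has codimension $n$.

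**Theorem 2.** Let $n\ge2$. Suppose a continuous-time solution avoids $\Sigma$ on $[0,t_*)$ and reaches $\Gamma$ at $t_*$. Continue it by
$$x=x_*(z),\qquad\dot z=f_z(x_*(z),z), \tag{18}$$
and suppose it stays in $\Gamma$ on $[t_*,T]$, where $T>t_*$. If $\delta/\Delta\to\infty$ and $\delta^2/\Delta\to0$, then Algorithm 1, started from the same state, converges to this path uniformly in probability. Moreover,
$$\Delta^2\sum_{j\Delta<T}\langle-A(\tilde{\mathbf y}_j)u_j,u_j\rangle\longrightarrow2\int_{t_*}^Tc\,dt\quad\text{in probability}. \tag{19}$$
In particular, the RMS value of the inputs $u_j$ has order $\Delta^{-1/2}$ with probability tending to one.

*Proof.* Take a thin compact neighbourhood $\mathcal K$ of the arc (18), on which $A\prec0$ and $c>0$. Fix a small $\eta>0$. Regular tracking applies up to time $t_*-\eta$. At that time $\Lambda=O(\eta)+o(1)$, and the sum in (19) is still $O(\Delta)$. From then until exit from $\mathcal K$, Lemma 3 with $\chi=1$ shows that $\max_j|v_j|\to0$ in probability.

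Since $a=0$ at $x_*$, the function $\sigma(x_*(z),z)$ changes in one period by
$$\Delta\big(L_f\sigma+\langle a,u^{\rm nom}\rangle\big)+O\big(\Delta(|a|+|v|+\Delta)\big).$$
Subtracting (6) gives
$$\Lambda^+-\Lambda=-\Delta c-\tfrac12\langle Av,v\rangle+O\big(|v|^3+\Delta(|a|+|v|+\Delta)\big). \tag{20}$$

If $|v|^2\le\kappa\Delta$, for a small fixed $\kappa$, the right side is negative. Otherwise $|a|=O(\sqrt\Delta)$ by (4), and $\Lambda^+\le C(\Delta+|v|^2)$. The dither increments of $\Lambda$ have uniformly vanishing partial sums. Hence $\Lambda\le O(\eta)+o(1)$ until exit.

Gronwall's lemma now keeps the trajectory within $O(\sqrt\eta)+o(1)$ of the limiting path. For small $\eta$, with probability tending to one, there is thus no exit before $T$. Summing (20) and using $A\prec0$,
$$\tfrac12(1+o(1))\sum_j\langle-Av_j,v_j\rangle=\int_{t_*}^Tc\,dt+O(\sqrt\eta)+o(1).$$
Finally use $\Delta u_j=v_j+O(\Delta)$ and let $\eta\to0$. ∎

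**Remark 2.** Along (18), $\dot\sigma=-\mu(\sigma)-c$. If $\Gamma$ meets $\{\sigma=0\}$, the limiting motion crosses that level. Assumption 3 therefore cannot be omitted from Theorem 1.

### E. Main Safety Guarantee for Single-Head Attention

Consider time-invariant data, and let the last token obey
$$\dot y_k=(I-y_ky_k^\top)\sum_{i=1}^k\alpha_iUy_i+f_{\rm ff}(y_k),\qquad \alpha_i=\frac{e^{\langle y_k,Py_i\rangle}}{\sum_le^{\langle y_k,Py_l\rangle}}. \tag{21}$$

**Lemma 4.** Let $n\ge2$, let $\|P\|\le1/2$ in operator norm, and let $U$ be invertible. If $dh_0\ne0$ at $y_k$, then $\sigma(\cdot,z)$ has exactly two critical points, a nondegenerate maximum and a nondegenerate minimum.

*Proof.* Put $p=P^\top y_k$, and let $\nu$ be the unit vector in the direction of $U^\top\nabla h$. Up to a positive factor and an additive constant, $\sigma(\cdot,z)$ equals $F(x)=\sum_i\alpha_i\langle\nu,y_i\rangle$, and $|F|\le1$.

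Let $x_0$ be critical, and put $b=\langle\nu,x_0\rangle-F(x_0)$. Then $|b|<2$ because $\alpha_1>0$. Clearing the softmax denominator gives
$$F(x)-F(x_0)=\alpha_1(x)\Big[\langle\nu,x\rangle-F(x_0)-b\,e^{-\langle p,x-x_0\rangle}\Big].$$
Hence $\nu+bp=\kappa x_0$ for some $\kappa$. The Hessian is $-\alpha_1(\kappa I+b\,p_Tp_T^\top)$, where $p_T$ is the tangential part of $p$.

Since $|bp|<1$, we have $\kappa\langle\nu,x_0\rangle=1+b\langle\nu,p\rangle>0$. If $b\kappa\ge0$, the Hessian is definite. Otherwise $b$ and $\langle\nu,x_0\rangle$ have opposite signs, so $|b|\le|F(x_0)|\le1$. Then $|\kappa|\ge1/2>|b||p|^2$, and the Hessian is again definite.

All critical points are thus nondegenerate extrema, and there are finitely many. The gradient-ascent basins of the maxima are disjoint open sets covering the sphere with the minima removed. That set is connected for $n\ge2$, so there is one maximum. The same argument applies to $-F$. ∎

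**Corollary 1.** In (21), let $n\ge2$, $\|P\|\le1/2$, and let $U$ be invertible. The number of tokens is arbitrary, as are the smooth classifier, feedforward field and nominal input. Define
$$\tau^*=\inf\{t:\ \max_x\sigma(x,z(t))<0\}.$$
For each $\underline h\in(\varepsilon,h_c)$ there is $C$ such that, for all $T$ and $2\Delta\le\delta\le\sqrt\Delta$, every margin-compatible prompt with $h(0)\ge\underline h$ satisfies
$$\mathbb P\Big(\min_{t\le T\wedge\tau^*}h<\underline h\Big)\le C(1+T)R,\qquad d=\min(n,3).$$
For $\delta=\Delta^{2/3}$, $R$ is $O(1/\log(1/\Delta))$ when $n=2$ and $O(\Delta^{1/3})$ when $n\ge3$.

*Proof.* Take $h'\in(\varepsilon,\underline h)$ and $\mathcal Z=\{h\ge h',\ \max_x\sigma\ge0\}$. Set $\eta=\min(1,w(\underline h)/3)$ and $\ell=-\eta$.

If $z\in\mathcal Z$ and $dh_0=0$, then $\sigma(\cdot,z)$ is a nonnegative constant, and Assumptions 2 and 3 are vacuous. Otherwise Lemma 4 gives rank $n$. The maximum lies above $\ell$, so any critical point at level $\ell$ has $A\succ0$.

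Theorem 1 therefore applies. Outside the event in (15), implication (3) gives $h\ge\underline h>h'$ up to $T\wedge\tau$, and hence $T\wedge\tau=T\wedge\tau^*$. ∎

## V. An Exact Example

Take two tokens, $P=0$, $U=8I$, no feedforward term and $u^{\rm nom}=0$. As in the simulation of [3], let $h_0=1-\langle y_2,y^*\rangle$, $(\gamma,\varepsilon,h_c,\beta)=(0.5,0.1,0.3,2)$ and $\mu(s)=s$. We use the first-order power BLF of [3], for which $w(h)=10(h-0.1)(0.3-h)$. This formula also extends the filter smoothly across $h=\varepsilon$.

On a great circle through $y^*$, let $\theta$ be the angle of $y_2$ from $y^*$, and $\omega$ the angle of $y_1$ from $y_2$. With $s=-\dot h=4\sin\theta\sin\omega$, we have
$$\dot\theta=4\sin\omega,\qquad \dot\omega=-8\sin\omega+u,\qquad \sigma=-s-w,$$
$$a=-4\sin\theta\cos\omega,\qquad c=w+s(1-w'-8\cos\omega)+16\cos\theta\sin^2\omega .$$

At $(\theta,\omega)=(\pi/6,-\pi/2)$ we find $h\approx0.366$, $\sigma\approx2.18$, $a=0$, $A=-2I$ and $c\approx5.04$. This point belongs to $\Gamma$. Put $r=\omega+\pi/2$, and draw the prompt as follows:
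$$\theta(0)=\pi/6,\qquad r(0)\text{ uniform on }[r_1,2r_1]. \tag{22}$$
For small $r_1>0$ these prompts are margin-compatible and satisfy the surjectivity and nondegeneracy conditions of [3]. Without any filter the tokens converge to their midpoint, near $\theta=-\pi/12$, and $h>h_c$ for all time.

In every dimension, $\max_x\sigma=4|\sin\theta|-w(h)>0$ on $\{h\ge\varepsilon\}$. For $n\ge2$, Corollary 1 therefore protects the margin on every finite horizon, with no exit condition.

**Theorem 3.** There are $r_1,p_0>0$ with the following property. For $n=1$, prompts (22), and every choice $0\le\delta=o(\sqrt\Delta)$,
$$\liminf_{\Delta\to0}\ \mathbb P(h\text{ reaches }\varepsilon\text{ by time }1)\ge p_0 .$$
For $\delta=0$, the same holds for these prompts on $S^n$, for every $n$.

Near $\Gamma$ the sampled map is a perturbation of a rescaled Boole transformation $\xi\mapsto\xi-1/\xi$, whose long excursions are well studied [13], [14]. To handle the coupling to $\theta$ and the dither, we propagate densities on curves, as in Dolgopyat's method of standard pairs [15].

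*Proof.* Without dither the great circle is invariant, so it suffices to treat $n=1$.

**Step 1 (a harmful landing point).** Start the continuous-time loop at $(\pi/6,5\pi/6)$, where $s=1$ and $\sigma=\sigma_0\approx-0.824$. While $c>0$ and $a\ne0$, we have $s=|\sigma_0|e^{-t}-w(h)$.

For $0.1\le h\le h(0)$, we have $w(h(0))\le w\le0.1$ and $w'\le2$, where $w(h(0))\approx-0.176$. For $t\le0.6$ this gives $0.35\le s\le1$. Thus $h$ decreases, $0<\sin\omega\le1/2$ and $\cos\omega\le-0.86$. These bounds keep $a$ and $c$ bounded below by positive constants, so the argument continues until $t=0.6$ or $h=0.1$.

Since $0.367-0.824(1-e^{-0.6})+0.06<0.1$, the solution crosses $h=\varepsilon$ transversally before time $0.6$. The same is true for all starting points within some $r_0>0$ of this one in each coordinate. By regular tracking, it suffices to reach that box by time $0.1$ with probability bounded below.

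**Step 2 (local form of the sampled map).** Near $(r,\theta)=(0,\pi/6)$, the feedback is $-\kappa(\theta)/r$ plus a smooth function, where $\kappa(\pi/6)\approx2.52$. In this proof put $v=-\Delta\kappa(\theta)/r$. One hold has the form
$$r^+=r+v+\Delta B_1(r,\theta,v),\qquad \theta^+=\theta+\Delta B_2(r,\theta,v). \tag{23}$$
The $B_i$ are bounded in $C^2$, uniformly in $v\in\mathbb R$ and small $\Delta$. To see this, subtract the uniform rotation from $\omega(t)$ and rescale the period to unit length. The remaining equation has bounded derivatives in all parameters.

Shrink $r_0$, and extend (23) from the box $|r|,|\theta-\pi/6|\le r_0$ to $\mathbb R^2$ by cutoffs, so that $2\le\kappa\le3$ and $|rB_1|\le1$. The extended map satisfies, for small $\Delta$,
$$(r^+)^2\le r^2-\Delta+2v^2. \tag{24}$$

Fix a small $\eta>0$. For the analysis only, *mark* step $j$ with probability $v_j^2/(\eta^2+v_j^2)$. Let $N$ be the first marked step. At each step, $v_j^2$ times the probability of no mark equals $\eta^2$ times the probability of a mark. Therefore
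$$\mathbb E\sum_{j<N}v_j^2\le\eta^2. \tag{25}$$

**Step 3 (densities stay regular).** Consider a measure with density $\rho(r)$ on a graph $\theta=\Theta(r)$, $r\in\mathbb R$, where
$$|\Theta'|\le s_1\le1,\qquad |\Theta''|\le s_2\Delta^{-1/2},\qquad |(\log\rho)'|\le s_3\Delta^{-1/2},$$
and $s_2\le1$. Put $p=\Delta/r^2$ and $J=dr^+/dr$. Differentiating (23) along the graph, and using $\Delta/|r|=\sqrt{\Delta p}$, gives
$$|v'|\le C(p+\Delta),\qquad J\ge(1+p)(1-C\Delta),\qquad |J'|\le C\Delta^{-1/2}(p+\Delta)(1+p),$$
$$|(\theta^+)'|\le s_1+C\Delta(1+p),\qquad |(\theta^+)''|\le s_2\Delta^{-1/2}+C\Delta^{1/2}(1+p)^2 .$$

Each half $\pm r>0$ of the graph is therefore mapped onto a full graph. The unmarked mass has image density $\rho J^{-1}\eta^2/(\eta^2+v^2)$. The logarithm of the last factor is $1/\eta$-Lipschitz in $v$, and $1/\eta\le\Delta^{-1/2}$ for small $\Delta$. By the chain rule, the three normalized quantities on the image are at most
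$$s_1+C\Delta,\qquad \frac{s_2+C_0s_1p}{J}+C\Delta,\qquad \frac{s_3+C_0p}{J}+C\Delta,$$
where $C_0\ge1$ and $C$ are independent of $\eta$.

As long as $C_0s_1\le s_2$ and $C_0\le s_3\le2C_0$, each bound grows by only $O(\Delta)$ per step. Starting from $(0,\frac12,C_0)$, the bounds stay below $(1/(2C_0),1,2C_0)$ for some time $t_1>0$ independent of $\eta$. We take $t_1\le\min(r_0/8,0.05)$, which also keeps $\theta$ in the box.

Each realization of the dither translates $r$, and so preserves the bounds. Convolving the initial density with a Laplace density of scale $\sqrt\Delta$ makes it admissible and changes all probabilities by $o(1)$. Consequently, for $j\Delta\le t_1$, the law of the dithered state on $\{N\ge j\}$ is a mixture of such measures on graphs.

**Step 4 (a mark occurs near $\Gamma$).** Choose $q_0>0$ with $4q_0<\min(r_0^2,t_1/2)$, and choose $r_1$ with $4r_1^2<q_0$. By (25) and Doob's inequality, the following hold outside an event of probability $\eta^2/q_0+o(1)$:

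- $r(0)^2\le q_0$ and $\sum_{j<N}v_j^2\le q_0$;
- the partial sums of the dither increments of $r^2$ are at most $q_0$, up to time $t_1$ or exit from the box.

By (24) and induction, $r_j^2+j\Delta\le4q_0$ for $j\le N$, both before and after the dither. Hence $N\Delta<t_1$, and the extended map agrees with the true one up to and including step $N$.

**Step 5 (the marked kick can be harmful).** The marking probability is at most $\min(1,9\Delta^2/(\eta^2r^2))$. For a large fixed $L=L(\eta)$, marks with $|r|>L\sqrt\Delta$ before time $t_1$ have total probability at most $1/4$.

On one graph of Step 3, the marked mass in $|r|\le\sqrt\Delta$ is at most $C\rho(0)\Delta/\eta$. The marked mass in $\sqrt\Delta\le|r|\le L\sqrt\Delta$ is at most $Ce^{2C_0L}\rho(0)\Delta^{3/2}/\eta^2$, which is of lower order.

On the same graph, $|v-4\pi/3|\le r_0/2$ holds on an interval of length $\gtrsim\Delta$, within distance $O(\Delta)$ of $r=0$. Its marked mass is $\gtrsim\rho(0)\Delta$, and these kicks land in the box of Step 1.

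Sum over graphs and times. For small $\eta$, Step 4 shows that marks with $|r|\le L\sqrt\Delta$ before time $t_1$ have probability at least $1/2$. Harmful marks therefore have probability at least $c_0\eta$, with $c_0>0$ independent of $\eta$. Removing the exceptional event of Step 4 leaves $c_0\eta-\eta^2/q_0-o(1)$. Fix $\eta$ small enough that $p_0=c_0\eta-\eta^2/q_0>0$. ∎

**Scope of the example.** These trajectories leave every compact subset of $\mathcal D$, so Theorem 3 does not contradict [3]. It shows that refining the time step need not remove violations on $S^1$. We do not have the weights used in [3], and do not claim that this mechanism caused the violations reported there.

## VI. Conclusion

A sampled BLF filter can keep its margin after the continuous-time loop has blown up. With a dither between the scales $\Delta$ and $\sqrt\Delta$, it does so with high probability on finite horizons, provided the singular Hessians have rank at least two and a positive eigenvalue on the barrier's boundary. For single-head attention with $\|P\|\le1/2$, invertible values and $n\ge2$, the guarantee lasts as long as some first token is margin-compatible. On the circle it fails. Following an infeasible maximum costs an RMS input of order $\Delta^{-1/2}$, so the redesigns of [7]–[9] remain relevant when effort is limited. We leave open the optimality of the rates, and the undithered limit for typical prompts when $n\ge2$.

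## References

[1] J. P. Silvestre, Á. Rodríguez Abella, P. Tabuada, "Stopping LLMs from going rogue: A control barrier approach to text generation," *IEEE CDC*, 2025.

[2] A. D. Ames, X. Xu, J. W. Grizzle, P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control* 62, 2017.

[3] A. Singh, S. Singh, A. Tiwari, K. Fujisawa, "Enforcing a strict safety margin in LLM text generation via barrier Lyapunov control," arXiv:2610.17929.

[4] J. Breeden, K. Garg, D. Panagou, "Control barrier functions in sampled-data systems," arXiv:2103.03677.

[5] A. J. Taylor et al., "Safety of sampled-data systems with control barrier functions via approximate discrete time models," arXiv:2203.11470.

[6] G. Bahati, P. Ong, A. D. Ames, "Sample-and-hold safety with control barrier functions," arXiv:2304.08685.

[7] L. Brunke, S. Zhou, M. Che, A. P. Schoellig, "Practical considerations for discrete-time implementations of continuous-time control barrier function-based safety filters," arXiv:2404.12329.

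[8] L. Brunke, S. Zhou, A. P. Schoellig, "Preventing inactive CBF safety filters caused by invalid relative degree assumptions," arXiv:2409.11171.

[9] X. Tan, W. Shaw Cortez, D. V. Dimarogonas, "High-order barrier functions: Robustness, safety, and performance-critical control," *IEEE Trans. Autom. Control* 67, 2022.

[10] G. Zames, N. A. Shneydor, "Dither in nonlinear systems," *IEEE Trans. Autom. Control* 21, 1976.

[11] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.* 18, 1990.

[12] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, M. I. Jordan, "How to escape saddle points efficiently," *ICML*, 2017.

[13] R. L. Adler, B. Weiss, "The ergodic infinite measure preserving transformation of Boole," *Israel J. Math.* 16, 1973.

[14] T. Sera, "Functional limit theorem for occupation time processes of intermittent maps," arXiv:1810.04571.

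[15] D. Dolgopyat, "Limit theorems for partially hyperbolic systems," *Trans. Amer. Math. Soc.* 356, 2004.
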